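\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}_p}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HNN}{\mathcal{H}_{\mathrm{NN}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Regret}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tri}{tri}

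\title{The Optimal Trade-off between Expressivity and Regret\\ in Deep Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Minasyan, Lee and Hazan (2021) showed that online gradient descent on a wide ReLU network of depth $H$ competes with a class of networks that fits arbitrary labels on $k$ inputs at mutual distance at least $\gamma$. For $L$-Lipschitz losses and $d$ outputs, their regret is $\tilde O(k^3H\gamma^{-1}L\sqrt{dT})$, plus a term linear in $T$ that vanishes with the width. They asked for the optimal trade-off between expressivity and regret.

We determine this trade-off. For a ball of parameters around the random initialization, with the initial output subtracted and inputs in $\R^p$, the optimal leading term is
\[
\Theta\big(L\sqrt{dk\chi T}\big),\qquad \chi=1+\frac{\sqrt{\min\{p,\log 2k\}}}{\gamma H}.
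\]
Gradient descent attains it, and no algorithm does better at any radius. We also bound the extra cost of keeping the initial output. Depth therefore lowers the regret until it reaches $\Theta(L\sqrt{dkT})$, which no class of the same expressivity can beat. With a different convex parameter set we obtain this last rate at every depth $H\ge2$, with no linear term, at a width that is nearly linear in $k$ and independent of $T$.
\end{abstract}

\section{Introduction}

Neural networks are widely used in control and other sequential problems, where the data follow no fixed distribution and no predictor is perfect. The natural guarantee in such problems is a regret bound. Its value depends on the benchmark, since a class that expresses little is easy to compete with.

\citet{chen2021} made this dependence quantitative. They reduced online learning of wide, deep ReLU networks to online convex optimization (OCO), and measured the benchmark by its interpolation dimension $k$. Their main theorem has regret cubic in $k$, linear in the depth $H$ and linear in the inverse separation $1/\gamma$. It needs width of order $k^{36}$, and at any fixed width its bound grows linearly with the horizon. They left open the optimal relation between expressivity and regret, and whether linear interpolation bounds hold.

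We make the following contributions.
\begin{itemize}
\item For the same architecture, initialization and algorithm, and in their range $\gamma=O(1/H)$, we replace the factor $k^3H/\gamma$ by $\tilde O(\sqrt{k/(\gamma H)})$. We also lower the power of $k$ in the width from $36$ to $4$. Interpolation can be guaranteed for all data sets simultaneously. This is free if the initial output is subtracted, and has an explicit cost otherwise (Theorem~\ref{thm:upper}).
\item We prove a lower bound for every algorithm and every radius of the parameter ball. With the initial output subtracted, it matches the leading term up to a universal constant, jointly in $k,\gamma,H,p,d,L$ and $T$ (Theorem~\ref{thm:lower}).
\item We give a convex parameter set on which the reduction to OCO is exact. It yields regret $150L\sqrt{dkT}$ for all $T$ at width nearly linear in $k$. Up to the constant, this is optimal among all hypothesis classes (Theorem~\ref{thm:exact}).
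\item For episodic control with episodes of length $N$, this gives neural policies with regret of order $N^2\sqrt T$. The earlier bound was $N^{10}\sqrt T$ plus a linear term (Theorem~\ref{thm:control}).
\end{itemize}

\subsection{The interpolation dimension and its price}

Let $\Sp$ be the unit sphere of $\R^p$. A set $X\subset\Sp$ is \emph{$\gamma$-separated} if its points are at Euclidean distance at least $\gamma$ from each other. It is \emph{admissible} if in addition $|X|\le k$.

\begin{definition}[\citealp{chen2021}]
A class $\cH$ of functions $\Sp\to\R^d$ has \textbf{interpolation dimension} $\I_\gamma(\cH)\ge k$ if every labelling $X\to[-1,1]^d$ of every admissible set $X$ can be approximated arbitrarily well by members of $\cH$.
\end{definition}

Two examples indicate what regret to expect.
\begin{enumerate}
\item A lookup table with $k$ entries poses $k$ separate problems of $T/k$ rounds each. Its regret is of order $k\sqrt{T/k}=\sqrt{kT}$. Every class with $\I_\gamma\ge k$ contains such a table.
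\item Consider a kernel with diagonal entries $G^2$ whose matrices on admissible sets have eigenvalues at least $\lambda$. Its ball of radius $\sqrt{k/\lambda}$ interpolates, and has regret $O(G\sqrt{kT/\lambda})$. We will see that for a deep ReLU network $G^2$ grows like $H$, while $\lambda$ initially grows like $H^2$. This is why depth helps.
\end{enumerate}

\subsection{Related work}

\paragraph{Online learning of neural networks.}
We use the reduction of \citet{chen2021}, which builds on \citet{allenzhu2019}, \citet{cao2019} and \citet{gao2019}. \citet{daniely2025} prove mistake bounds for networks, with extensions to the agnostic case, and \citet{doronarad2026} study realizable online regression. These two works do not relate regret to the interpolation dimension.

\paragraph{Kernel eigenvalues on separated data.}
\citet{oymak2020} and \citet{karhadkar2024} bound the least eigenvalue of the neural tangent kernel (NTK) of \citet{jacot2018} under separation assumptions. For the one-layer ReLU derivative kernel, on points that are also separated from each other's antipodes, the worst-case order $\gamma/\sqrt{\log k}$ is known. See \citet[Remark 4.7]{becchetti2026}, who attribute it to their reference [Son26]. That result already suggests the factor $\sqrt{k/\gamma}$ at constant depth. What we add is the sharp gain from depth, uniform interpolation by the finite network, and the matching regret lower bound. Applying diagonal dominance to high Hadamard powers is a standard device \citep{oymak2020,nguyen2021}. Testing a kernel matrix on vectors that annihilate low-degree polynomials comes from radial basis function interpolation \citep{schaback1994}.

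\paragraph{The role of depth.}
The decay of angles in deep ReLU networks is well understood \citep{hayou2019,terjek2025}. \citet{terjek2025} also describe how the NTK spectrum of a fixed data set converges with depth, with constants that depend on the data set. \citet{agarwal2021} show that depth improves conditioning for normalized activations. We take from \citet{liang2022} the view of compositional kernels as probability generating functions.

\paragraph{Finite width and random features.}
We deduce uniform concentration of the NTK from the pointwise bound of \citet{arora2019}; see \citet{zhou2026} for a related uniform estimate. The construction for Theorem~\ref{thm:exact} is a piecewise linear version of the random Fourier features of \citet{rahimi2007}, which we analyze with an inequality of \citet{srebro2010}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $p,H\ge2$, $\gamma\in(0,1]$ and $\delta\in(0,1/2]$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. Parameters and gradients are measured in the Frobenius norm. For networks of width $m$ we set
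\[
q=\min\{p,\log 2k\},\qquad \chi=1+\frac{\sqrt q}{\gamma H},\qquad \Lambda=p\log m+\log(d/\delta).
\]

\subsection{Deep neural networks and their kernels}

\paragraph{Deep neural networks.}
We use the model of \citet{chen2021}. With $\sigma(t)=\max\{t,0\}$, a scalar network is
\[
x^0=Ax,\qquad x^h=\sigma(\theta^hx^{h-1})\quad(h\in[H]),\qquad f(\theta;x)=a^\top x^H .
\]
The entries of $A\in\R^{m\times p}$ and of the initial weights $\theta_1^h\in\R^{m\times m}$ are independent $\N(0,2/m)$ variables, and $a\sim\N(0,I_m)$. Only $\theta=(\theta^1,\dots,\theta^H)$ is trained. A network with $d$ outputs consists of $d$ scalar networks with parameters $\theta[1],\dots,\theta[d]$.

Write $f_\circ(x)=f(\theta_1;x)$. We call $f$ the \emph{plain} network and $f-f_\circ$ the \emph{centered} network. For either one, $\HNN(R)$ is the class of functions with parameters in
\[
B(R)=\{\theta:\ \|\theta[i]-\theta_1[i]\|\le R\ \text{ for all } i\in[d]\}.
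\]
The restriction $H\ge2$ is necessary. For $H=1$ the function $f(\theta;x)-f(\theta;-x)$ is linear in $x$, so three antipodal pairs in a plane cannot be labelled freely.

\paragraph{Kernels.}
Define $\kappa:[-1,1]\to[0,1]$ by $\kappa(\cos\alpha)=(\sin\alpha+(\pi-\alpha)\cos\alpha)/\pi$. For unit vectors $z,z'$ and a standard Gaussian vector $g$, we have $2\E[\sigma(g^\top z)\sigma(g^\top z')]=\kappa(\ip z{z'})$. Also
\[
\kappa(0)=\frac1\pi,\qquad \kappa'(s)=1-\frac{\arccos s}{\pi}=\frac12+\frac{\arcsin s}\pi,\qquad \kappa(1)=\kappa'(1)=1 .
\]
Hence $\kappa$ and $\kappa'$ are probability generating functions, that is, power series with nonnegative coefficients that sum to one. The function $\kappa$ is convex and $1$-Lipschitz, and $s\le\kappa(s)\le(1+s)/2$. Let $\kappa_h$ be its $h$-fold iterate, with $\kappa_0(s)=s$. The NTK of the trained layers is
\begin{equation}\label{eq:ntk}
\K(s)=\sum_{h=0}^{H-1}\kappa_h(s)\prod_{j=h}^{H-1}\kappa'(\kappa_j(s)),\qquad \K(1)=H .
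\end{equation}
For a function $F$ on $[-1,1]$, let $F[X]$ be the matrix $(F(\ip x{x'}))_{x,x'\in X}$. By the Schur product theorem, $F[X]\succeq0$ whenever $F$ is a power series with nonnegative coefficients.

\begin{lemma}\label{lem:angle}
For all $s,s'\in[-1,1]$ and $h\ge0$,
\[
\arccos\kappa_h(s)\asymp\sqrt{1-\kappa_h(s)}\asymp\min\Big\{\sqrt{1-s},\frac1{h+1}\Big\},
\qquad |\K(s)-\K(s')|\le CH^2\sqrt{|s-s'|}.
\]
\end{lemma}

\subsection{Online convex optimization}

In round $t$ the learner receives $x_t$, predicts $\hat y_t\in\R^d$ and then observes a loss function $\ell_t$.

\begin{assumption}\label{ass:loss}
Each $x_t$ lies in $\Sp$, and each $\ell_t:\R^d\to\R$ is convex and $L$-Lipschitz.
\end{assumption}

The regret against a class $\cH$ is $\Reg_T(\cH)=\sum_{t\le T}\ell_t(\hat y_t)-\inf_{g\in\cH}\sum_{t\le T}\ell_t(g(x_t))$. We write $\Reg^*_T(\cH)$ for the least worst-case expected regret under Assumption~\ref{ass:loss}, over all learners, including randomized and improper ones.

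Functions $F_t$ on a convex set are \emph{$\eps$-nearly convex} if $F_t(\theta')\ge F_t(\theta)+\ip{\nabla F_t(\theta)}{\theta'-\theta}-\eps$ for all $\theta,\theta'$ in the set. The next lemma is the usual bound for online gradient descent (OGD), applied to the linearized losses.

\begin{lemma}[{\citealp[Corollary A.1]{chen2021}}]\label{lem:ogd}
Let $F_1,F_2,\dots$ be $\eps$-nearly convex, with gradients of norm at most $G$, on a compact convex set of radius $r$. Projected OGD with step sizes $2r/(G\sqrt t)$ has regret at most $3rG\sqrt T+\eps T$.
\end{lemma}

\section{Deep online learning: main results}\label{sec:main}

Algorithm~\ref{alg:ogd} is that of \citet{chen2021}. We change only the radius and the step sizes.

\begin{algorithm}[h]
\caption{Projected OGD on the network weights}\label{alg:ogd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} initialization $\theta_1$, radius $R$.
\FOR{$t=1,2,\dots$}
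\STATE Predict with the (plain or centered) network at $\theta_t$. Let $F_t(\theta)$ be the loss of $\theta$ in this round.
\STATE Set $\theta_{t+1}=\Pi_{B(R)}\big(\theta_t-\eta_t\nabla F_t(\theta_t)\big)$, where $\eta_t=R\sqrt d/(L\sqrt{mHt})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There are universal constants $C_0,C_1$ such that the following holds. Suppose that
\begin{equation}\label{eq:width}
m\ge C_0\,(k\chi)^4H^{11}\Lambda^{3/2}\log^6m .
\end{equation}
Take $R=C_1\sqrt{D/(mH)}$, where
\[
D=k\chi\quad\text{for the centered network},\qquad
D=k\chi+\frac{kp\log m}{H^2}+\log\frac d\delta\quad\text{for the plain network}.
\]
With probability at least $1-\delta$ over the initialization,
\begin{itemize}
\item $\I_\gamma(\HNN(R))\ge k$;
\item for all $T$ and all sequences satisfying Assumption~\ref{ass:loss}, Algorithm~\ref{alg:ogd} has
\[
\Reg_T(\HNN(R))\le CL\sqrt{dDT}+\frac{CL\sqrt d\,D^{2/3}H^{11/6}\sqrt{\log m}}{m^{1/6}}\,T .
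\]
\end{itemize}
If interpolation is required only on one admissible set, fixed before the initialization is drawn, then $D=k\chi+\log(d/\delta)$ suffices for the plain network.
\end{theorem}

The interpolation proof of \citet{chen2021} fixes the data before drawing the initialization, so the last sentence gives the direct comparison. In their range $\gamma=O(1/H)$, and omitting logarithms, the two results read as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
 & factor of $L\sqrt{dT}$ & factor of $L\sqrt d\,Tm^{-1/6}$ & width\\ \hline
\citet[Theorem 3.1]{chen2021} & $k^3H/\gamma$ & $k^4H^{5/2}/\gamma^{4/3}$ & $p^{3/2}k^{36}H^{18}/\gamma^8$\\
Theorem~\ref{thm:upper} above & $\sqrt{k/(\gamma H)}$ & $k^{2/3}H^{7/6}/\gamma^{2/3}$ & $p^{3/2}k^4H^7/\gamma^4$\\ \hline
\end{tabular}
\end{center}
The term $kp\log m/H^2$ pays for data sets chosen after the initialization. Such a set can sit where $|f_\circ|$ is largest, and the plain network must cancel these values. Our second result shows that the term $k\chi$ cannot be improved.

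\begin{theorem}\label{thm:lower}
Suppose that $2\le k\le(25\gamma)^{1-p}$.
\begin{enumerate}
\item[(a)] Every class $\cH$ with $\I_\gamma(\cH)\ge k$ has $\Reg_T^*(\cH)\ge\frac12L\sqrt{dkT}$ for all $T\ge k$.
\item[(b)] Assume \eqref{eq:width}. With probability at least $1-\delta$, for both the plain and the centered network, every $R>0$ with $\I_\gamma(\HNN(R))\ge k$ satisfies
\[
R\ge c\sqrt{\frac{k\chi}{mH}}\qquad\text{and}\qquad \Reg^*_T(\HNN(R))\ge cL\sqrt{dk\chi T}\quad\text{for all }T .
\]
\end{enumerate}
\end{theorem}

Up to the constant $25$, the condition on $k$ says that $k$ separated points fit on the sphere. Part (a) is the standard argument for a lookup table.

The linear term in Theorem~\ref{thm:upper} is dominated by the leading term once $m\ge DH^{11}T^3\log^3m$. The least regret of a centered ball with interpolation dimension $k$ is then $\Theta(L\sqrt{dk\chi T})$. The same is true for the plain network when $p\log m=O(H^2\chi)$ and $\log(d/\delta)=O(k\chi)$. In these cases the ball is optimal among all classes, up to a constant, exactly when $H=\Omega(\sqrt q/\gamma)$.

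Our third result removes both the depth requirement and the linear term by changing the parameter set.

\begin{theorem}\label{thm:exact}
Let $\Gamma=H+1/\gamma$ and suppose that $m\ge C_0H\Lambda\,(k\Gamma\log^4m+H^2\Gamma^4)$. There is a randomized polynomial-time construction of a convex parameter set $\Theta$, in which the first $H-1$ layers keep their initial values, such that with probability at least $1-\delta$ the class $\cH_\Theta=\{f(\theta;\cdot):\theta\in\Theta\}$ of plain networks has these properties:
\begin{itemize}
\item $\I_\gamma(\cH_\Theta)\ge k$;
\item $\theta\mapsto f(\theta;x)$ is affine on $\Theta$ for every $x$. Under Assumption~\ref{ass:loss}, OGD in suitable affine coordinates on $\Theta$ has $\Reg_T(\cH_\Theta)\le150L\sqrt{dkT}$ for all $T$.
\end{itemize}
\end{theorem}

This set is not a small ball around $\theta_1$: its last hidden layer is arranged to compute a random feature model. So there is no conflict with Theorem~\ref{thm:lower}(b).

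\section{Online learning with infinitely wide networks}\label{sec:kernel}

We first explain the rate at infinite width, where the network is a linear model with kernel $\K$. Fitting a vector $y$ on a set $X$ then costs the squared norm
\[
\|y\|_X^2=y^\top\K[X]^{-1}y,
\]
and a ball of squared radius $b$ has regret of order $\sqrt{bHT}$.

\paragraph{Proof structure.} The cost of interpolation is determined by three estimates:
\begin{enumerate}
\item \textbf{expressivity:} labels in $[-1,1]$ cost $O(k\chi/H)$ (Lemma~\ref{lem:eig});
\item \textbf{tightness:} some labels cost $\Omega(k\chi/H)$ (Lemma~\ref{lem:witness});
\item \textbf{initial output:} the covariance of $f_\circ$ is small compared with $\K$ (Lemma~\ref{lem:dom}).
\end{enumerate}

\begin{lemma}\label{lem:eig}
Every admissible $X$ satisfies $\K[X]\succeq c\,(H/\chi)\,I$.
\end{lemma}

Only the terms of $\K$ of degree at least $n\approx H^2+q/\gamma^2$ are used in the proof. Each derivative factor in \eqref{eq:ntk} puts mass about $n^{-1/2}$ on these degrees. There are about $H^2$ such factors, and their contributions add up.

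\begin{lemma}\label{lem:witness}
If $2\le k\le(25\gamma)^{1-p}$, there are an admissible $X$ and a vector $v\ne0$ with
\[
v^\top\K[X]v\le \frac{CH}{k\chi}\|v\|_1^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:dom}
Let $\bar\kappa(s)=\kappa_H(s)-\kappa_H(0)$. Every finite $X\subset\Sp$ satisfies
\[
\K[X]\succeq cH\,\one\one^\top+cH^3\,\bar\kappa[X].
\]
\end{lemma}

\section{Online learning of deep networks of finite width}\label{sec:finite}

We now transfer these estimates to a finite scalar network, for all admissible sets at once. We call an event \emph{likely} if it fails with probability at most $c'\delta/d$, where $c'$ can be made any fixed small number by adjusting the other constants. Each proof uses a bounded number of likely events per output, so a union bound gives total failure probability at most $\delta$.

Below, $x^h$ is the representation of $x$ at initialization, and $J_X$ is the matrix with rows $\nabla f(\theta_1;x)$ for $x\in X$.

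\begin{lemma}\label{lem:forward}
Let $m\ge CH^3\Lambda$. It is likely that $A$ and all $\theta_1^h$ have operator norm at most $5$, and that for all $x,x'\in\Sp$ and $0\le h\le H$,
\[
\Big|\tfrac12\ip{x^h}{x'^h}-\kappa_h(\ip x{x'})\Big|\le\tau:=C\sqrt{H^3\Lambda/m}.
\]
\end{lemma}

\begin{lemma}\label{lem:jac}
Under \eqref{eq:width}, it is likely that $\frac m2\K[X]\preceq J_XJ_X^\top\preceq\frac{3m}2\K[X]$ for all admissible $X$. In particular, $mH/2\le\|\nabla f(\theta_1;x)\|^2\le3mH/2$ for all $x\in\Sp$.
\end{lemma}

\begin{lemma}\label{lem:init}
Under \eqref{eq:width}, it is likely that all admissible $X$ satisfy
\[
\|f_\circ(X)\|_X^2\le\frac CH\Big(\frac{kp\log m}{H^2}+\log\frac d\delta\Big).
\]
For one fixed admissible $X$, it is likely that $\|f_\circ(X)\|_X^2\le C(k+\log(d/\delta))/H$.
\end{lemma}

These lemmas give a short interpolant for the linearized network. Brouwer's fixed point theorem turns it into an exact interpolant for the network itself, at the cost of a constant factor in the radius.

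\section{Online episodic control with neural network controllers}\label{sec:control}

We consider the episodic model of \citet{chen2021}. Each of $T$ episodes has $N$ steps, dynamics $x_{j+1}=A_jx_j+B_ju_j+w_j$ with $x_j\in\R^{d_x}$ and $u_j\in\R^{d_u}$, and loss $\sum_jc_j(x_j,u_j)$. The initial state, dynamics, disturbances and costs may change arbitrarily between episodes. They are revealed as the episode proceeds, so $w_1,\dots,w_{j-1}$ are known at step $j$.

\begin{assumption}\label{ass:control}
There are $W,M\ge1$ and $\nu\in(0,1)$ such that $\|x_1\|,\|w_j\|\le W$, $\|B_j\|_{\mathrm{op}}\le M$ and $\|A_j\cdots A_i\|_{\mathrm{op}}\le M\nu^{j-i+1}$ for $i\le j$. Each $c_j$ is convex, with $\|\nabla c_j(x,u)\|\le L_c\max\{1,\|x\|+\|u\|\}$.
\end{assumption}

Let $e_j$ be the $j$-th basis vector of $\R^N$. Let $z_j$ be the normalization to unit length of
\[
(w_{j-1},\dots,w_1,0,\dots,0,\ W\sqrt N\,e_j)\in\R^{N(d_x+1)}.
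\]
The policy with parameter $\theta$ plays $u_j=f(\theta;z_j)$. \citet{chen2021} encode time by a single scalar. We use $e_j$ so that the inputs of an episode are always separated.

\begin{theorem}\label{thm:control}
Take $m$ and $\Theta$ as in Theorem~\ref{thm:exact}, with $k=N$, $\gamma=1$, $p=N(d_x+1)$ and $d=d_u$. Under Assumption~\ref{ass:control}, the following holds with probability at least $1-\delta$. In any episode, every control sequence in $[-1,1]^{N\times d_u}$ is played by some policy in $\Theta$. For all $T$, OGD has episodic regret $O(L_cWN^2d_u\sqrt T)$ against these policies, where the implied constant depends only on $M$ and $\nu$.
\end{theorem}

\section{Conclusion and Future Work}

Interpolation dimension $k$ costs regret $\Theta(L\sqrt{dkT})$, and deep ReLU networks attain this rate. For a ball of centered networks around a random initialization the cost is larger by a factor of order $\sqrt\chi$, which decreases to a constant as the depth grows.

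Three questions remain. We do not know whether the linear term is necessary when the benchmark is the whole ball. We have not shown that the term $kp\log m/H^2$ for the plain network is sharp. Finally, we do not expect the width in \eqref{eq:width} to be optimal.

\appendix

\section{Details for Section~\ref{sec:prelim}}

\subsection{Results from the literature}

Besides Lemma~\ref{lem:ogd} and textbook inequalities, we use three published results. Gradients of networks are those computed by backpropagation.

The first result is Lemma A.5 of \citet{gao2019}, which rests on \citet{allenzhu2019}. We quote the form that is uniform over inputs, derived in the proof of Lemma 5.1 of \citet{chen2021}.

\begin{fact}\label{fact:lin}
Let $m\ge\max\{p,CH\log H\}$, $\rho\le cH^{-6}\log^{-3}m$ and $m\rho^{2/3}H\ge Cp\log(1/\rho)$. Set $\eps(\rho)=C\rho^{4/3}H^{5/2}\sqrt{m\log m}$. With probability at least $1-CHe^{-cm\rho^{2/3}H}$, a scalar network satisfies, for all $x\in\Sp$ and $\theta,\theta'\in B(\rho)$,
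\begin{align*}
\|\nabla f(\theta';x)-\nabla f(\theta;x)\|&\le\eps(\rho)/\rho,\\
|f(\theta';x)-f(\theta;x)-\ip{\nabla f(\theta;x)}{\theta'-\theta}|&\le\eps(\rho).
\end{align*}
\end{fact}

In particular, under \eqref{eq:width} this event is likely whenever
\begin{equation}\label{eq:range}
1/m\le\rho\le cH^{-6}\log^{-3}m\qquad\text{and}\qquad m\rho^{2/3}H\ge C\Lambda .
\end{equation}

The second result is Theorem 3.1 of \citet{arora2019}, written in our normalization. Their hidden weights are $\sqrt{m/2}\,\theta^h$. Their kernel includes the gradient with respect to $a$, which is the top-layer representation.

\begin{fact}\label{fact:ntk}
Feed two fixed unit vectors $z,z'\in\R^m$ into the first hidden layer in place of $x^0$. Let $g,g'$ be the resulting gradients with respect to $\theta$ at initialization, and let $z^H,z'^H$ be the top-layer representations. If $\epsilon,\delta'\in(0,1)$ and $m\ge CH^6\epsilon^{-4}\log(H/\delta')$, then with probability at least $1-\delta'$,
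\[
\Big|\tfrac2m\ip g{g'}+\ip{z^H}{z'^H}-(\K+\kappa_H)(\ip z{z'})\Big|\le(H+1)\epsilon .
\]
\end{fact}

The third result is Theorem 1 of \citet{srebro2010} for the squared loss, followed by the inequality of arithmetic and geometric means.

\begin{fact}\label{fact:sst}
Let $\mathcal G$ be a class of $[-1,1]$-valued functions. Let $\mathcal R_n=\sup_{\zeta_1,\dots,\zeta_n}\E\sup_{g\in\mathcal G}\frac1n|\sum_rs_rg(\zeta_r)|$, where the $s_r$ are independent uniform signs. For an i.i.d.\ sample $\zeta_1,\dots,\zeta_n$ with $n\ge2$, with probability at least $1-\delta'$, all $g\in\mathcal G$ satisfy
\[
\E g^2\le\frac2n\sum_{r=1}^ng(\zeta_r)^2+C\Big(\mathcal R_n^2\log^3n+\frac{\log(1/\delta')}n\Big).
\]
\end{fact}

We also use two volume bounds. A $\beta$-separated subset of the unit ball of $\R^j$ has at most $(1+2/\beta)^j$ points, and a maximal one has at least $\beta^{-j}$ points. Lifting the ball of $\R^{p-1}$ to a hemisphere shows that $\Sp$ contains at least $\beta^{1-p}$ points that are $\beta$-separated.

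\subsection{Propagation of angles}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
The first claim is trivial for $s=1$, so let $s<1$. Write $u_h=1-\kappa_h(s)=1-\cos\alpha_h$ with $\alpha_h\in(0,\pi]$. Then $\alpha_h\asymp\sqrt{u_h}$. On $[0,\pi]$ we have
\[
\kappa(\cos\alpha)-\cos\alpha=\frac1\pi\int_0^\alpha t\sin t\,dt\asymp\alpha^3 .
\]
Thus $u_{h+1}=u_h(1-t_h)$ with $t_h\asymp\sqrt{u_h}$. Also $t_h\le1/2$, because $\kappa(s)\le(1+s)/2$. It follows that
\[
u_{h+1}^{-1/2}-u_h^{-1/2}=u_h^{-1/2}\big((1-t_h)^{-1/2}-1\big)\asymp1 .
\]
Summing gives $u_h^{-1/2}\asymp u_0^{-1/2}+h$. Since $u_0\le2$, this is the first claim.

Each of the $H$ terms of \eqref{eq:ntk} is a product of at most $H+1$ factors bounded by one in absolute value. Each factor is $\frac12$-H\"older with a universal constant, because $\kappa_j$ is $1$-Lipschitz and $\arccos$ is $\frac12$-H\"older. This gives the second claim.
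\end{proof}

\section{Proofs for Section~\ref{sec:kernel}}

\begin{proof}[Proof of Lemma~\ref{lem:eig}]
Let $n=\lceil H^2+C'q/\gamma^2\rceil$ for a large universal constant $C'$. Then $H\le\sqrt n\le CH\chi$.

\emph{High powers are well conditioned.} The matrix $\kappa[X]$ is positive semidefinite and has unit diagonal. Its entries satisfy $0\le\kappa(\ip x{x'})\le1-\|x-x'\|^2/4$. At most $(2i+3)^p$ points of $X$ lie within distance $(i+1)\gamma$ of a given point. So for $l\ge n$, every off-diagonal row sum of the $l$-th Hadamard power $\kappa[X]^{\circ l}$ is at most
\[
\min\Big\{ke^{-n\gamma^2/4},\ \sum_{i\ge1}(2i+3)^pe^{-ni^2\gamma^2/4}\Big\}\le\frac12 .
\]
Here we use the first expression if $q=\log2k$ and the second if $q=p$. Hence $\kappa[X]^{\circ l}\succeq I/2$ for all $l\ge n$.

\emph{Each factor has a heavy tail.} For $1\le j\le H-1$, let $N_j$ be independent random variables with generating functions $\kappa'\circ\kappa_{j-1}$. For $0<u\le H^{-2}$, Lemma~\ref{lem:angle} gives
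\[
\E\big[1-e^{-uN_j}\big]=\frac1\pi\arccos\kappa_{j-1}(e^{-u})\asymp\sqrt u .
\]
For $\beta\in(0,1]$ and $y\ge0$ we have $1-e^{-\beta y}\le\mathbb I[y\ge1]+2\beta(1-e^{-y})$, because $1-e^{-y}\ge y/2$ on $[0,1]$. Take $y=N_j/n$ and let $\beta$ be a small universal constant. Then
\[
\Prob(N_j\ge n)\ge\frac{c\sqrt\beta-C\beta}{\sqrt n}\ge\frac{c_*}{\sqrt n}
\]
for a universal $c_*\in(0,1]$.

\emph{The tails add up.} For $h\ge1$, the $h$-th term of \eqref{eq:ntk} equals $\Phi_h(\kappa(s))$, where
\[
\Phi_h(t)=\kappa_{h-1}(t)\prod_{j=h}^{H-1}\kappa'(\kappa_{j-1}(t)).
\]
This is the generating function of a random variable that is at least $N_h+\dots+N_{H-1}$. Its coefficients of degree at least $n$ therefore sum to at least
\[
1-\Big(1-\frac{c_*}{\sqrt n}\Big)^{H-h}\ge\frac{c_*(H-h)}{2\sqrt n},
\]
where we used $H\le\sqrt n$. The lower-degree terms and the term $h=0$ contribute positive semidefinite matrices. Since $H\ge2$,
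\[
\K[X]\succeq\sum_{h=1}^{H-1}\frac{c_*(H-h)}{4\sqrt n}\,I\succeq\frac{cH^2}{\sqrt n}\,I\succeq\frac{cH}\chi\,I . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Let $r$ be the largest integer with $1\le r\le p-1$ and $n_0:=2\cdot4^{r-1}\le k$. Then $r\ge cq$.

\emph{The points.} Choose $4^{r-1}$ points $w$ in the unit ball of $\R^{r-1}$ that are $\frac14$-separated. The points $(w/2,\pm\sqrt{1-\|w\|^2/4})$ form a $\frac18$-separated set $U$ of $n_0$ unit vectors in $\R^r$.

By the hypothesis on $k$, we have $25\gamma<1$, and we can choose $\lfloor k/n_0\rfloor$ centers in $\Sp$ that are $25\gamma$-separated. Put $\rho=8\gamma$. For each center $o$, take a linear isometry $Q$ from $\R^r$ into $o^\perp$, and form the cluster
\[
\{\sqrt{1-\rho^2}\,o+\rho\,Qu:\ u\in U\}.
\]
Each cluster is $\gamma$-separated and lies within distance $\sqrt2\rho\le12\gamma$ of its center. The union $X$ of the clusters is therefore admissible, and $|X|\ge k/2$.

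\emph{The kernel on a cluster.} On one cluster, $\K[X]$ restricts to $G[U]$, where
\[
G(t)=\K(1-\rho^2+\rho^2t)=\sum_{i\ge0}b_it^i,\qquad b_i\ge0 .
\]
For $i\ge r$ we have $1-(1-1/r)^i\ge1/2$. Lemma~\ref{lem:angle} thus gives
\[
\sum_{i\ge r}b_i\le2\big(G(1)-G(1-1/r)\big)\le CH^2\rho/\sqrt r .
\]
The same sum is at most $G(1)=H$. Combining the two bounds, it is at most $CH/\chi$.

Polynomials of degree less than $r$ in $r$ variables form a space of dimension $\binom{2r-1}r\le4^{r-1}=n_0/2$. Let $P$ be the orthogonal projection of $\R^U$ onto the orthogonal complement of their restrictions to $U$. Then $\tr P\ge n_0/2$. The matrix $M_i=(\ip u{u'}^i)_{u,u'\in U}$ satisfies $PM_i=0$ for $i<r$, and $\tr(PM_i)\le\tr M_i=n_0$ for all $i$. Hence $\tr(PG[U])\le Cn_0H/\chi$.

\emph{The vector.} Draw the restriction of $v$ to each cluster independently from $\N(0,P)$. The terms between different clusters have mean zero, so $\E\,v^\top\K[X]v\le CkH/\chi$. Since $\sqrt{P_{uu}}\ge P_{uu}$, we also have $\E\|v\|_1\ge\sqrt{2/\pi}\,|X|/2$, and so $\E\|v\|_1^2\ge ck^2$. For a large enough universal $C'$, the variable $v^\top\K[X]v-\frac{C'H}{k\chi}\|v\|_1^2$ has negative mean. Any $v$ that makes it negative proves the lemma.
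\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
We show that $\K-cH-cH^3\bar\kappa$ has nonnegative coefficients. Fix an integer $1\le b\le H/2$, and put $h=H-b$ and $t=\kappa_h(0)\in[1/\pi,1)$.

By Lemma~\ref{lem:angle}, the angles $\alpha_i=\arccos\kappa_i(t)$ are at most $\min\{\pi/2,C/H\}$. So for $i\le b$,
\[
\kappa_i'(t)=\prod_{j<i}(1-\alpha_j/\pi)\ge c,\qquad \kappa''(\kappa_i(t))=\frac1{\pi\sin\alpha_i}\ge cH .
\]
Logarithmic differentiation gives
\begin{equation}\label{eq:second}
\frac{\kappa_b''(t)}{\kappa_b'(t)}=\sum_{i<b}\frac{\kappa''(\kappa_i(t))\,\kappa_i'(t)}{\kappa'(\kappa_i(t))}\ge cbH .
\end{equation}

Let $Z$ have generating function $\kappa_b$. Write $\kappa_h(s)=t+\psi(s)$, where $\psi$ has nonnegative coefficients and $\psi(0)=0$. The $h$-th term of \eqref{eq:ntk} is $\K_h=\kappa_h\cdot(\kappa_b'\circ\kappa_h)$. By the binomial theorem,
\[
\K_h=\E\big[Z(t+\psi)^Z\big]=\sum_{i\ge0}\psi^i\,\E\Big[Z\binom Zit^{Z-i}\Big],
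\qquad
\bar\kappa=\sum_{i\ge1}\psi^i\,\E\Big[\binom Zit^{Z-i}\Big].
\]
The term $i=0$ of $\K_h$ is $t\kappa_b'(t)\ge c$. For $i\ge1$, let $\E'$ denote expectation under the law of $Z$ reweighted by $Zt^Z$. The ratio of the two coefficients of $\psi^i$ is
\[
\frac{\E'\big[Z\binom{Z-1}{i-1}\big]}{\E'\big[\binom{Z-1}{i-1}\big]}\ \ge\ \E'Z\ =\ 1+\frac{t\kappa_b''(t)}{\kappa_b'(t)}\ \ge\ cbH .
\]
The first inequality is Chebyshev's inequality for two nondecreasing functions of $Z\ge1$, and the last is \eqref{eq:second}. Hence $\K_h-c-cbH\bar\kappa$ has nonnegative coefficients. Summing over $b$ finishes the proof, since the remaining terms of $\K$ also have nonnegative coefficients.
\end{proof}

\section{Proofs for Section~\ref{sec:finite}}

The constant $C_0$ in \eqref{eq:width} is chosen after all the others.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In all three cases, $k\chi\le D\le2k\chi\Lambda$. By \eqref{eq:width}, the radius $R$ satisfies \eqref{eq:range}. Indeed, the upper bound on $R$ needs $m\ge CDH^{11}\log^6m$, and $mR^{2/3}H\ge(mH)^{2/3}\ge C\Lambda$. We work on the events of Fact~\ref{fact:lin} at radius $R$ and of Lemmas~\ref{lem:jac} and~\ref{lem:init}, for all $d$ outputs. Put
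\[
\eps=\eps(R)=CC_1^{4/3}D^{2/3}H^{11/6}m^{-1/6}\sqrt{\log m}.
\]
Condition \eqref{eq:width} gives $m\ge\frac12C_0D(k\chi)^3H^{11}\log^3m$. Therefore $\eps^2\le D/(k\chi)$ once $C_0$ is large in terms of $C_1$.

\emph{Expressivity.} The outputs have separate parameters, so it is enough to treat one. Let $X$ be admissible and $y\in[-1,1]^X$. Put $y'=y$ for the centered network and $y'=y-f_\circ(X)$ for the plain one. We need $\Delta$ with $\|\Delta\|\le R$ and $f(\theta_1+\Delta;X)-f_\circ(X)=y'$.

For $e\in[-\eps,\eps]^X$, define $\Delta(e)=J_X^\top(J_XJ_X^\top)^{-1}(y'-e)$. Lemma~\ref{lem:eig} gives
\[
\|y\|_X^2\le Ck\chi/H,\qquad \|e\|_X^2\le Ck\chi\eps^2/H\le CD/H .
\]
For the plain network, Lemma~\ref{lem:init} gives $\|f_\circ(X)\|_X^2\le CD/H$, in both the uniform and the fixed-set case. By Lemma~\ref{lem:jac},
\[
\|\Delta(e)\|^2\le\frac2m\|y'-e\|_X^2\le\frac{CD}{mH}.
\]
This last constant does not depend on $C_1$. We choose $C_1\ge1$ so that the right side is at most $R^2$. By Fact~\ref{fact:lin}, the continuous map
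\[
e\longmapsto f(\theta_1+\Delta(e);X)-f_\circ(X)-J_X\Delta(e)
\]
sends $[-\eps,\eps]^X$ into itself. By Brouwer's theorem it has a fixed point $e$. At this point,
\[
f(\theta_1+\Delta(e);X)-f_\circ(X)=e+J_X\Delta(e)=y' .
\]

\emph{Regret.} The upper bound in \eqref{eq:range} gives $\eps(R)/R\le\frac12\sqrt{mH}$. With Lemma~\ref{lem:jac}, every output has gradient norm at most $2\sqrt{mH}$ on $B(R)$. Since the outputs have separate parameters, $\|\nabla F_t\|\le2L\sqrt{mH}$.

Let $g$ be the subgradient of $\ell_t$ used at $\theta$, so that $\|g\|_1\le L\sqrt d$. By convexity and Fact~\ref{fact:lin}, for $\theta,\theta'\in B(R)$,
\[
F_t(\theta')-F_t(\theta)\ge\ip g{f(\theta';x_t)-f(\theta;x_t)}\ge\ip{\nabla F_t(\theta)}{\theta'-\theta}-L\sqrt d\,\eps .
\]
The set $B(R)$ has radius $R\sqrt d$. Lemma~\ref{lem:ogd} bounds the regret by $6LR\sqrt{dmHT}+L\sqrt d\,\eps T$, which is the stated bound.
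\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts we use the losses $\ell_t(y)=Ld^{-1/2}\ip{s_t}y$, with $s_t$ independent and uniform on $\{\pm1\}^d$. Every learner then has expected loss zero. By Khintchine's inequality, a sum of $n$ independent signs has expected absolute value at least $\sqrt{n/2}$.

(a) Cycle through $k$ points that are $\gamma$-separated. Each appears at least $T/(2k)$ times. The class approximates the best labelling by signs in hindsight. So the expected regret is at least
\[
Ld^{-1/2}\cdot dk\cdot\sqrt{T/(4k)}=\tfrac12L\sqrt{dkT}.
\]

(b) Put $R_1=\sqrt{k\chi/(mH)}$. By \eqref{eq:width}, this radius satisfies \eqref{eq:range}, and $\eps_1:=\eps(R_1)\le CC_0^{-1/6}$. We work on the events of Fact~\ref{fact:lin} at radius $R_1$ and of Lemma~\ref{lem:jac}, for all outputs.

Take $X$ and $v$ from Lemma~\ref{lem:witness}, and consider one output. For a universal $C_2\ge1$,
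\[
\|J_X^\top v\|\le\sqrt{\tfrac{3m}2\,v^\top\K[X]v}\le C_2\|v\|_1/R_1 .
\]
Let $c_1=1/(2C_2)$ and $R_0=c_1R_1$, and take $C_0$ so large that $\eps_1\le c_1/5$. Linearizing at $\theta_1$, we find that all $\theta,\theta'\in B(R_0)$ satisfy
\[
\ip v{f(\theta;X)-f(\theta';X)}\le2R_0\|J_X^\top v\|+2\eps_1\|v\|_1\le\tfrac65\|v\|_1 .
\]
If both labellings $\pm\operatorname{sign}(v)$ could be approximated, the left side would come arbitrarily close to $2\|v\|_1$. This holds with or without centering. Hence $\I_\gamma(\HNN(R))\ge k$ forces $R>R_0$, and then $\HNN(R)\supseteq\HNN(R_0)$.

Now present one fixed input $x$ in every round. Moving $\theta[i]$ by $R_0$ along or against its gradient at $x$ raises or lowers output $i$ by at least
\[
R_0\sqrt{mH/2}-\eps_1\ge\tfrac12c_1\sqrt{k\chi}.
\]
The parameter $\theta_1$ has expected loss zero. Choosing the direction for each output in hindsight therefore gives expected regret at least $Ld^{-1/2}\cdot d\cdot\frac12c_1\sqrt{k\chi}\cdot\sqrt{T/2}$.
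\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forward}]
The operator norm bounds are standard for Gaussian matrices, and each fails with probability at most $e^{-m/2}$. When they hold, $x\mapsto x^h$ is $5^{h+1}$-Lipschitz. Fix a net of $\Sp$ with mesh $5^{-H-1}/m$ and at most $e^{CH\Lambda}$ points. We call it the \emph{fine net}.

Fix two net points $x,x'$ and condition on the layers below $h\ge1$. Let $s_{h-1}$ be the cosine of the angle between $x^{h-1}$ and $x'^{h-1}$. The ratio $\ip{x^h}{x'^h}/(\|x^{h-1}\|\|x'^{h-1}\|)$ is an average of $m$ independent variables with mean $\kappa(s_{h-1})$ and bounded subexponential norm. Likewise, $\frac12\ip{Ax}{Ax'}$ is such an average with mean $\ip x{x'}$. By Bernstein's inequality and a union bound, it is likely that all these averages are within $\tau_0=C\sqrt{H\Lambda/m}$ of their means.

Taking $x=x'$ shows that $\frac12\|x^h\|^2$ lies between $(1-\tau_0)^{h+1}$ and $(1+\tau_0)^{h+1}$. Dividing by the norms gives $|s_0-\ip x{x'}|\le4\tau_0$ and $|s_h-\kappa(s_{h-1})|\le4\tau_0$. Since $\kappa$ is $1$-Lipschitz, $|s_h-\kappa_h(\ip x{x'})|\le4(h+1)\tau_0$. This proves the claim on the net with error $CH\tau_0$. Moving to arbitrary points adds an error of at most $C/m$.
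\end{proof}

For the next two proofs, note that \eqref{eq:width} implies
\begin{equation}\label{eq:tau}
\tau\le CC_0^{-1/2}(k\chi)^{-2}H^{-4}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:jac}]
Let $\epsilon=c_2/(k\chi)$ for a small universal $c_2$. It suffices to show that
\begin{equation}\label{eq:entry}
\Big|\tfrac1m\ip{\nabla f(\theta_1;x)}{\nabla f(\theta_1;x')}-\K(\ip x{x'})\Big|\le CH\epsilon\qquad\text{for all }x,x'\in\Sp .
\end{equation}
Indeed, $\frac1mJ_XJ_X^\top-\K[X]$ then has operator norm at most $Cc_2H/\chi$. By Lemma~\ref{lem:eig}, this is at most half the least eigenvalue of $\K[X]$.

\emph{On a net.} Take a net with mesh $1/m$ and at most $e^{C\Lambda}$ points. Condition on $A$, and apply Fact~\ref{fact:ntk} to $z=Ax/\|Ax\|$ and $z'=Ax'/\|Ax'\|$ for all pairs of net points. The resulting event is likely, since $m\ge CH^6\epsilon^{-4}\Lambda$. By homogeneity, with $\pi_0=\frac12\|Ax\|\|Ax'\|$,
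\[
\Big|\tfrac1m\ip{\nabla f(\theta_1;x)}{\nabla f(\theta_1;x')}+\tfrac12\ip{x^H}{x'^H}-\pi_0(\K+\kappa_H)(\ip z{z'})\Big|\le\pi_0(H+1)\epsilon .
\]
Lemma~\ref{lem:forward} gives $|\pi_0-1|\le\tau$ and $|\ip z{z'}-\ip x{x'}|\le C\tau$, and it controls $\ip{x^H}{x'^H}$. By Lemma~\ref{lem:angle}, the left side of \eqref{eq:entry} is then at most $C(H\epsilon+H^2\sqrt\tau)$. By \eqref{eq:tau}, this is at most $CH\epsilon$. In particular, gradients at net points have norm at most $2\sqrt{mH}$.

\emph{Off the net.} Let $x'$ be within distance $1/m$ of a net point $x$. Following \citet{gao2019}, we express the change of input as a change of weights. Let $\tilde\theta$ agree with $\theta_1$ except that
\[
\tilde\theta^1=\theta_1^1+\theta_1^1A(x'-x)(Ax)^\top/\|Ax\|^2 .
\]
Then $\tilde\theta^1Ax=\theta_1^1Ax'$ and $\|\tilde\theta-\theta_1\|\le25/m$. By \eqref{eq:width}, the radius $\rho=\epsilon^3H^{-6}\log^{-3}m$ is at least $25/m$ and satisfies \eqref{eq:range}. Fact~\ref{fact:lin} at this radius gives
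\[
\|\nabla f(\tilde\theta;x)-\nabla f(\theta_1;x)\|\le C\epsilon\sqrt{mH}.
\]
The pairs $(\tilde\theta,x)$ and $(\theta_1,x')$ have the same preactivations in every layer. Their gradients therefore agree in layers $2,\dots,H$. In the first layer they are $g(Ax)^\top$ and $g(Ax')^\top$, for the same vector $g$. Hence
\[
\|\nabla f(\theta_1;x')-\nabla f(\tilde\theta;x)\|\le\tfrac5m\|\nabla f(\tilde\theta;x)\|\le C\epsilon\sqrt{mH}.
\]
So every gradient is within $C\epsilon\sqrt{mH}$ of the gradient at a nearby net point. Moving both inputs to the net changes $\K$ by at most $CH^2/\sqrt m\le CH\epsilon$. This proves \eqref{eq:entry}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Condition on $A$ and $\theta_1$ in the event of Lemma~\ref{lem:forward}. Then $f_\circ(x)=a^\top x^H$ is a centered Gaussian process. Fix $o\in\Sp$ and write $f_\circ=f_\circ(o)+g$.

\emph{The constant part.} It is likely that $f_\circ(o)^2\le C\log(d/\delta)$. Lemma~\ref{lem:dom} gives $\|\one\|_X^2\le C/H$. So $\|f_\circ(o)\one\|_X^2\le C\log(d/\delta)/H$ for all admissible $X$.

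\emph{One set.} Let $\phi$ be a feature map for the kernel $\bar\kappa$. By Lemma~\ref{lem:angle}, $\|\phi(o)\|^2=1-\kappa_H(0)\le C/H^2$. The constant $\kappa_H(0)$ cancels in differences, so Lemma~\ref{lem:forward} gives, for admissible $X$ and $v\in\R^X$,
\begin{align*}
\operatorname{Var}\ip v{g(X)}=\Big\|\sum_xv_x(x^H-o^H)\Big\|^2
&\le2\Big\|\sum_xv_x(\phi(x)-\phi(o))\Big\|^2+8\tau\|v\|_1^2\\
&\le4v^\top\bar\kappa[X]v+\frac C{H^2}\ip\one v^2+8\tau k\|v\|^2\ \le\ \frac C{H^3}\,v^\top\K[X]v .
\end{align*}
The last step uses Lemma~\ref{lem:dom} for the first two terms, and Lemma~\ref{lem:eig} with \eqref{eq:tau} for the third. Thus $\K[X]^{-1/2}g(X)$ is Gaussian with covariance at most $CH^{-3}I$. The chi-square tail bound gives
\begin{equation}\label{eq:chi}
\Prob\big(\|g(X)\|_X^2>CH^{-3}(k+t)\big)\le e^{-t}\qquad(t>0).
\end{equation}
Taking $t=C\log(d/\delta)$ proves the claim for a fixed set.

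\emph{All sets.} For each $n\le k$, view admissible sets of size $n$ as ordered tuples, with distance $\max_j\|x_j-x_j'\|$. Choose a maximal $(1/m)$-separated family of admissible tuples. Together these families have at most $k(2m+1)^{pk}$ members. By \eqref{eq:chi}, it is likely that every member $\bar X$ satisfies
\[
\|g(\bar X)\|_{\bar X}^2\le CH^{-3}\big(kp\log m+\log(d/\delta)\big).
\]
Every admissible $X$ is within distance $1/m$ of some member $\bar X$. By Lemma~\ref{lem:angle}, the matrices $\K[X]$ and $\K[\bar X]$ differ by at most $CkH^2/\sqrt m$ in operator norm. Lemma~\ref{lem:eig} and \eqref{eq:width} then give $\K[X]\succeq\frac12\K[\bar X]$. Hence $\|g(\bar X)\|_X^2\le2\|g(\bar X)\|_{\bar X}^2$.

It remains to compare $g(X)$ with $g(\bar X)$. If $x,x'$ lie in the fine net and $\|x-x'\|\le3/m$, then $g(x)-g(x')$ has variance at most $C\tau$, by Lemma~\ref{lem:forward}. There are at most $e^{CH\Lambda}$ such pairs, so it is likely that all these differences are at most $C\sqrt{\tau H\Lambda}$ in absolute value. It is also likely that $\|a\|\le2\sqrt m$. Rounding a point to the fine net then changes $g$ by at most $2/\sqrt m$. So $|g(x)-g(x')|\le C\sqrt{\tau H\Lambda}$ whenever $\|x-x'\|\le1/m$. By Lemma~\ref{lem:eig} and \eqref{eq:tau},
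\[
\|g(X)-g(\bar X)\|_X^2\le Ck\chi\tau\Lambda\le C\Lambda/H^3 .
\]
Adding the three contributions proves the lemma.
\end{proof}

\section{Proofs for the exact reduction and Section~\ref{sec:control}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We treat each output separately. Work on the event of Lemma~\ref{lem:forward}. The width assumption gives $\tau\le CC_0^{-1/2}\Gamma^{-2}$. Write $z(x)=x^{H-1}$, so that $1\le\|z(x)\|\le2$.

\emph{A substitute for the bias.} Fix $o\in\Sp$ and put $e=z(o)+z(-o)$ and $b(x)=\ip e{z(x)}$. With $s=\ip xo$, the number $b(x)$ is within $4\tau$ of $2\kappa_{H-1}(s)+2\kappa_{H-1}(-s)$. This sum lies in $[2/\pi,4]$, so $b(x)\in[1/2,5]$.

Let $\bar z(x)=z(x)/b(x)$, so that $1/5\le\|\bar z(x)\|\le4$. Suppose that $\|x-x'\|\ge\gamma/2$. By Lemmas~\ref{lem:angle} and~\ref{lem:forward}, the cosine between $z(x)$ and $z(x')$ is at most $1-c/\Gamma^2$. Hence $\|\bar z(x)-\bar z(x')\|\ge c/\Gamma$.

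\emph{Random features.} Let $\tri$ be the $4$-periodic function that equals $|t|-1$ on $[-2,2]$. It has mean zero and mean square $1/3$. Let $\tri_S$ agree with $\tri$ on $[-S,S]$, and extend it continuously by constants. Draw $w\sim\N(0,\omega^2I_m)$ and, independently, $\xi$ uniform on $[0,4]$. Define
\[
\psi(x)=\tfrac15\,b(x)\,\tri_S\big(\ip w{\bar z(x)}+\xi\big)\in[-1,1].
\]
Let $\hat t_j$ be the Fourier coefficients of $\tri$. Averaging first over $\xi$ and then over $w$ gives
\[
\E\big[\tri(\ip w{\bar z}+\xi)\tri(\ip w{\bar z'}+\xi)\big]=\sum_{j\ne0}|\hat t_j|^2e^{-\pi^2j^2\omega^2\|\bar z-\bar z'\|^2/8}.
\]
This equals $1/3$ when $\bar z=\bar z'$. With $\omega=C\Gamma\sqrt{\log2k}$, it is at most $1/(100k)$ for inputs at distance at least $\gamma/2$.

Take $S=C\omega\sqrt{\log2k}$, so that $|\ip w{\bar z(x)}+\xi|>S$ has probability at most $1/(400k)$. Replacing $\tri$ by $\tri_S$ then changes each expectation above by at most $1/(100k)$. By diagonal dominance, the resulting second-moment matrix is at least $I/4$ on every $(\gamma/2)$-separated set $X$ with $|X|\le k$. Since $b(x)/5\ge1/10$, all such $X$ and all $v\in\R^X$ satisfy
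\begin{equation}\label{eq:pop}
\E\Big(\sum_{x\in X}v_x\psi(x)\Big)^2\ge\frac{\|v\|^2}{400}.
\end{equation}

We can write $\tri_S(t)=\lambda_0+\sum_l\lambda_l\sigma(t-t_l)$ with at most $CS$ terms, $|\lambda_l|\le2$ and $|t_l|\le S$. Since $b(x)>0$, homogeneity gives
\begin{equation}\label{eq:relu}
5\psi(x)=\lambda_0\,\sigma(\ip e{z(x)})+\sum_l\lambda_l\,\sigma\big(\ip{w+(\xi-t_l)e}{z(x)}\big).
\end{equation}

\emph{Conditioning on all admissible sets.} Draw $n=\lceil C_3kH\Lambda\log^3m\rceil$ independent copies $\psi_1,\dots,\psi_n$, where $C_3$ is a large universal constant. Put $\varphi(x)=n^{-1/2}(\psi_r(x))_{r\le n}$, so that $\|\varphi(x)\|\le1$. The width assumption gives $n,\omega,S\le m$. It is likely that all $\|w_r\|\le2\omega\sqrt m$. By \eqref{eq:relu}, $\varphi$ is then $C5^Hm^3$-Lipschitz.

Fix a net $Y$ of $\Sp$ with mesh $5^{-H}m^{-4}$ and $|Y|\le e^{CH\Lambda}$. Consider the functions $(w,\xi)\mapsto\sum_{x\in Y}v_x\psi(x)$ with $\|v\|_1\le1$. This class is the convex hull of $2|Y|$ functions bounded by one, so Massart's lemma gives $\mathcal R_n^2\le2\log(2|Y|)/n$. Apply Fact~\ref{fact:sst}, rescale $v$, and use $\|v\|_1^2\le k\|v\|^2$ and \eqref{eq:pop}. It is likely that
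\[
\frac{\|v\|^2}{400}\le2\Big\|\sum_{x\in X}v_x\varphi(x)\Big\|^2+\frac{CkH\Lambda\log^3m}n\|v\|^2
\]
for all $(\gamma/2)$-separated $X\subset Y$ with $|X|\le k$, and all $v\in\R^X$. For large $C_3$, this gives $\|\sum_xv_x\varphi(x)\|\ge\|v\|/40$.

Rounding an admissible set to $Y$ leaves it $(\gamma/2)$-separated. It changes the matrix with rows $\varphi(x)$ by at most $C\sqrt k/m\le1/200$ in operator norm. So for every admissible $X$, this matrix has full row rank and least singular value at least $1/50$. Consequently, every $y\in[-1,1]^X$ equals $(\ip\mu{\varphi(x)})_{x\in X}$ for some $\mu\in\R^n$ with $\|\mu\|\le V:=50\sqrt k$.

\emph{Realization in the last layer.} By \eqref{eq:relu}, each coordinate $\varphi_r(x)$ is a sum of at most $CS$ terms of the form $\pm\sigma(\ip u{z(x)})$, with fixed vectors $u$. For $\|\mu\|\le V$, write
\[
\mu_r\varphi_r=\frac{V+\mu_r}2\,\varphi_r+\frac{V-\mu_r}2\,(-\varphi_r).
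\]
Thus $\ip\mu{\varphi(x)}$ is a sum of at most $CnS$ terms $\pm\alpha(\mu)\sigma(\ip u{z(x)})$. In each term the sign is fixed, and $\alpha$ is affine and nonnegative on the ball $\|\mu\|\le V$.

The width assumption gives $CnS\le m/3$. It is likely that $a$ has at least $m/3$ entries of each sign. Assign to each term its own neuron $j$ such that $a_j$ has the sign of the term. Set row $j$ of $\theta^H$ to $\alpha(\mu)u/|a_j|$, and set the unused rows to zero. This defines an injective affine map $\mu\mapsto\theta(\mu)$ with
\[
f(\theta(\mu);x)=\ip\mu{\varphi(x)}\qquad\text{for all }x\in\Sp\text{ and }\|\mu\|\le V .
\]

Let $\Theta$ be the product, over the $d$ outputs, of the images of these balls. It is convex, the network is affine on it, and $\I_\gamma(\cH_\Theta)\ge k$. In the coordinates $\mu$, the losses are convex with gradients of norm at most $L$, and the domain has radius $V\sqrt d$. Lemma~\ref{lem:ogd} with $\eps=0$ gives regret at most $3VL\sqrt{dT}=150L\sqrt{dkT}$.
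\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Before normalization, the disturbance part of $z_j$ has norm at most $W\sqrt N$. So the coordinate of $z_j$ along $e_j$ is at least $1/\sqrt2$, while its other time coordinates vanish. The $N$ inputs of an episode are therefore $1$-separated. The first claim follows from the exact interpolation shown in the proof of Theorem~\ref{thm:exact}.

Every policy in $\Theta$ plays controls of norm at most $50\sqrt{Nd_u}$. By Assumption~\ref{ass:control}, its states have norm $O(W+\sqrt{Nd_u})$. The inputs $z_j$ do not depend on the policy, so the controls and states are affine in $\mu$, and the episode loss is convex in $\mu$.

For $l>j$, the derivative of $x_l$ with respect to $u_j$ has norm at most $M^2\nu^{l-j-1}$. Hence the gradient of the episode loss with respect to each $u_j$ has norm $O(L_c(W+\sqrt{Nd_u}))$, which is $O(L_cW\sqrt{Nd_u})$. Each $u_j$ is $1$-Lipschitz in $\mu$, so the gradient with respect to $\mu$ has norm $O(L_cWN^{3/2}\sqrt{d_u})$. The domain has radius $50\sqrt{Nd_u}$. Lemma~\ref{lem:ogd} gives regret $O(L_cWN^2d_u\sqrt T)$.
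\end{proof}

\end{document}
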